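\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Best Subset Selection Duality with One Completed Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Best subset selection with added $\ell_1$ and $\ell_2$ penalties is non-convex, yet it has an explicit concave dual. Ren, Fang and Li derived this dual and characterized the saddle points, the mini-max equality and strong duality. We give a short, self-contained proof of their whole theorem. After the magnitude of each dual correlation is clipped from below at the selection threshold, one completed square gives the dual objective and the primal-dual link together, ties included. No auxiliary minimization problem has to be solved, and the other statements are the equality cases of one chain of inequalities. We also verify that both optimal values are attained, and show that they can differ for the square loss.
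\end{abstract}

\section{Introduction}

Best subset selection fits a model while charging a fixed price for every feature it uses. Given samples $x_1,\dots,x_n\in\mathbb{R}^p$ with labels $y_1,\dots,y_n$, we consider the version with additional shrinkage,
\begin{align}\label{eq:primal}
\min_{\beta\in\mathbb{R}^p} P(\beta),\qquad
P(\beta)=\sum_{i=1}^n l_i(\beta^\top x_i)+\lambda_0\|\beta\|_0+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2 .
\end{align}
Each loss $l_i=l(\cdot,y_i):\mathbb{R}\to\mathbb{R}$ is convex, and $\lambda_0,\lambda_1\ge0$, $\lambda_2>0$. The losses need not be smooth, and the samples are arbitrary.

Subset selection is NP-hard in general~\citep{natarajan}, so exact solvers such as that of \citet{bertsimas} depend on lower bounds to certify a solution. Under a cardinality constraint, \citet{pilanci} determined when a Boolean relaxation is exact. For the same constraint, \citet{liu} and \citet{yuan} proved saddle point, mini-max and strong duality theorems.

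\citet[Theorem~2.1]{ren} carried these theorems over to problem~\eqref{eq:primal} and built a primal-dual algorithm on the result; \citet{renqian} continued this work. The non-convex part of the theorem is a scalar thresholding problem. That problem also arises in coordinate descent~\citep{hazimeh}, and its optimal value is used in screening~\citep{atamturk} and in branch-and-bound methods~\citep{guyard,elvira}.

Our contribution is a simpler proof of the theorem of \citet{ren}, under the same hypotheses. First, we replace the solution of the scalar problem by an algebraic identity, from which its value and all its minimizers can be read. Second, we combine this identity with the classical splitting of a duality gap, so that the three equivalences in the theorem are proved at once. The only fact from convex analysis that the proof needs is that a finite convex function on $\mathbb{R}$ has a supporting line at every point.

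Section~\ref{sec:duality} states the results and explains the identity. Section~\ref{sec:discussion} contains remarks and a comparison with earlier arguments, and Section~\ref{sec:conclusion} concludes. The complete proofs are in Appendix~\ref{sec:proofs}.

\vspace{0.1in}
\noindent\textbf{Notation.}\ The matrix $X\in\mathbb{R}^{n\times p}$ has rows $x_i^\top$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $\|\cdot\|_0$ for the number of nonzero entries. The subdifferential $\partial l_i(u)$ consists of the slopes $a$ such that $l_i(v)\ge l_i(u)+a(v-u)$ for all $v$. The indicator $\mathbf{I}\{\cdot\}$ takes the values $0$ and $1$.

\section{Duality Theory}\label{sec:duality}

Let $l_i^*(a)=\sup_{v\in\mathbb{R}}\{av-l_i(v)\}$ be the conjugate of $l_i$~\citep{fenchel}, and let $\mathcal{F}_i$ be the set on which it is finite. We abbreviate $\mathcal{F}_1\times\dots\times\mathcal{F}_n$ to $\mathcal{F}^n$. On $\mathbb{R}^p\times\mathcal{F}^n$, the Lagrangian of~\eqref{eq:primal} is
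\begin{align}\label{eq:L}
L(\beta,\alpha)=\alpha^\top X\beta-\sum_{i=1}^n l_i^*(\alpha_i)+\lambda_0\|\beta\|_0+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2 .
\end{align}

\subsection{Strong Duality}

\begin{definition}[Saddle point]
We call $(\bar\beta,\bar\alpha)\in\mathbb{R}^p\times\mathcal{F}^n$ a saddle point of $L$ when
\begin{align}\label{eq:saddle}
L(\bar\beta,\alpha)\le L(\bar\beta,\bar\alpha)\le L(\beta,\bar\alpha)
\qquad\text{for all }\beta\in\mathbb{R}^p,\ \alpha\in\mathcal{F}^n .
\end{align}
\end{definition}

Define the dual correlations, the shrinkage and the threshold by
\[
\eta(\alpha)=-\frac{X^\top\alpha}{2\lambda_2},\qquad
\kappa=\frac{\lambda_1}{2\lambda_2},\qquad
\eta_0=\kappa+\sqrt{\lambda_0/\lambda_2}=\frac{\lambda_1+2\sqrt{\lambda_0\lambda_2}}{2\lambda_2}.
\]
For $t\in\mathbb{R}$, put
\begin{align}\label{eq:BPsi}
\mathfrak{B}(t)=\begin{cases}
\{\sign(t)(|t|-\kappa)\}, & |t|>\eta_0,\\
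\{0,\ \sign(t)(|t|-\kappa)\}, & |t|=\eta_0,\\
\{0\}, & |t|<\eta_0,
\end{cases}
\qquad
\Psi(t)=\begin{cases}
\lambda_0-\lambda_2(|t|-\kappa)^2, & |t|\ge\eta_0,\\
0, & |t|\le\eta_0.
\end{cases}
\end{align}
The two formulas for $\Psi$ agree at $|t|=\eta_0$. Finally, set
\begin{align}\label{eq:D}
D(\alpha)=-\sum_{i=1}^n l_i^*(\alpha_i)+\sum_{j=1}^p\Psi(\eta_j(\alpha)).
\end{align}

\begin{theorem}[{\citealp[Theorem~2.1]{ren}}]\label{thm:main}
For $\bar\beta\in\mathbb{R}^p$ and $\bar\alpha\in\mathcal{F}^n$, consider the conditions
\begin{itemize}
\item[(a)] $\bar\beta$ minimizes $P$;
\item[(b)] $\bar\alpha_i\in\partial l_i(\bar\beta^\top x_i)$ for every $i$;
\item[(c)] $\bar\beta_j\in\mathfrak{B}(\eta_j(\bar\alpha))$ for every $j$.
\end{itemize}
Then the following statements hold.
\begin{enumerate}
\item The pair $(\bar\beta,\bar\alpha)$ is a saddle point of $L$ exactly when it satisfies (a)--(c).
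\item $L$ has a saddle point exactly when
\begin{align}\label{eq:minimax}
\max_{\alpha\in\mathcal{F}^n}\min_{\beta}L(\beta,\alpha)=\min_{\beta}\max_{\alpha\in\mathcal{F}^n}L(\beta,\alpha).
\end{align}
\item For each $\alpha\in\mathcal{F}^n$ we have $\min_\beta L(\beta,\alpha)=D(\alpha)$, and the minimizers are the vectors with $\beta_j\in\mathfrak{B}(\eta_j(\alpha))$ for every $j$. Thus the dual of~\eqref{eq:primal} is $\max_{\alpha\in\mathcal{F}^n}D(\alpha)$.
\item (Strong duality) Conditions (a)--(c) hold exactly when $\bar\alpha$ maximizes $D$ and $P(\bar\beta)=D(\bar\alpha)$.
\end{enumerate}
\end{theorem}

The idea of the proof is to work with the clipped quantities
\begin{align}\label{eq:clip}
m=\max\{|t|,\eta_0\},\qquad s=m-\kappa .
\end{align}
On both sides of the threshold we then have $\Psi(t)=\lambda_0-\lambda_2s^2$, and the penalty paid by a nonzero coefficient $b$ is
\begin{align}\label{eq:square}
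\lambda_0+\lambda_1|b|+\lambda_2b^2=\Psi(t)+2\lambda_2m|b|+\lambda_2(|b|-s)^2 .
\end{align}
Geometrically, \eqref{eq:square} writes a parabola in $|b|$ as its tangent at $s$ plus a square. Each half of the maximum in~\eqref{eq:clip} has one job. The bound $m\ge|t|$ gives $m|b|\ge tb$. The bound $m\ge\eta_0$ makes the tangent pass through or below the origin, so it remains a lower bound at $b=0$, where the penalty drops to zero.

\begin{remark}\label{rmk:redundant}
The proof shows that (b) and (c) imply (a). A saddle point can therefore be recognized from $n+p$ scalar tests, with no separate check of global optimality.
\end{remark}

\subsection{Properties of the Optimal Values}

As in \citet{ren}, writing $\max$ and $\min$ in~\eqref{eq:minimax} includes the assertion that they are attained. The inner extrema are exhibited in the proof of Theorem~\ref{thm:main}. A standard compactness argument deals with the outer ones, so statement~2 also holds with $\sup$ and $\inf$.

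\begin{theorem}\label{thm:attain}
$P$ has a minimizer on $\mathbb{R}^p$, and $D$ has a maximizer on $\mathcal{F}^n$.
\end{theorem}

The two optimal values need not coincide.

\begin{remark}\label{rmk:example}
Take $n=p=1$, $x_1=1$, $l_1(u)=\frac12(u-6)^2$ and $(\lambda_0,\lambda_1,\lambda_2)=(8,0,\frac12)$. Then $\eta(\alpha)=-\alpha$, $\eta_0=4$, and
\[
P(\beta)=\begin{cases}18,&\beta=0,\\ 17+(\beta-3)^2,&\beta\ne0,\end{cases}
\qquad
D(\alpha)=\begin{cases}18-\frac12(\alpha+6)^2,&|\alpha|\le4,\\ 17-(\alpha+3)^2,&|\alpha|\ge4.\end{cases}
\]
Hence $\min P=P(3)=17$, while $\max D=D(-4)=16$. So \eqref{eq:minimax} can fail for the square loss, contrary to the last sentence of Remark~2.1 in \citet{ren}. Their theorem does not depend on that sentence.
\end{remark}

\section{Discussion}\label{sec:discussion}

We record two by-products of the proof, and then separate what is inherited from what is added.

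\subsection{Additional Remarks}

\begin{itemize}
\item[] \textbf{Feasible Set:} The proof of Theorem~\ref{thm:main} uses only that $l_i^*$ is finite on $\mathcal{F}_i$ and that $\mathcal{F}_i$ meets every $\partial l_i(u)$. It therefore covers any smaller feasible set for which $l_i(u)=\max_{a\in\mathcal{F}_i}\{au-l_i^*(a)\}$, the representation from which \citet{ren} start.

\item[] \textbf{Super-gradients:} By statement~3, $D$ is a minimum of concave functions, so it is concave. If $\beta_j\in\mathfrak{B}(\eta_j(\alpha))$ and $v_i\in\partial l_i^*(\alpha_i)$ for all $i,j$, then
$D(\alpha')\le L(\beta,\alpha')\le D(\alpha)+(X\beta-v)^\top(\alpha'-\alpha)$ for all $\alpha'\in\mathcal{F}^n$. This recovers the super-gradient $X\beta-v$ used for dual ascent.
\end{itemize}

\subsection{Comparisons}

\citet{ren} treat the scalar problem in stages. They minimize its convex part by soft-thresholding, evaluate the objective at that point, compare the result with the value at zero, and distinguish three outcomes. They then prove statements~1, 2 and~4 through six separate implications, following the scheme of \citet{liu}. Here the scalar stages are replaced by~\eqref{eq:square}, and the six implications by the chain~\eqref{eq:chain}. In particular, soft-thresholding is not a prerequisite: it comes out as the case $\lambda_0=0$.

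The scalar result itself is known. Up to rescaling, the set $\mathfrak{B}$ is given by \citet[Lemma~2]{hazimeh}, but quoting that lemma would only move the calculation elsewhere. For a penalty $g=\lambda_0\mathbf{I}\{\cdot\ne0\}+h$, with $h$ in a broad class of convex functions, \citet[Proposition~1]{guyard} and \citet[Proposition~5]{elvira} prove that $g^*=\max\{h^*-\lambda_0,0\}$. This is more general than our identity. To reach Theorem~\ref{thm:main} from it, one must still compute $h^*$, locate the threshold and identify the minimizers. The last step does not follow from $\partial g^*$ alone. At the threshold $\partial g^*$ is an interval \citep[Proposition~6]{elvira}, whereas (c) admits only its endpoints. The distinction matters in Remark~\ref{rmk:example}: the pair $(\beta,\alpha)=(2,-4)$ satisfies (b), and $\beta$ lies in that interval $[0,4]$, but there is no saddle point. Identity~\eqref{eq:square} gives the value and the exact set of minimizers in the same step.

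The other ingredients are standard. Splitting a duality gap into two Fenchel--Young gaps underlies the extremality relations of \citet[Chapter~III]{ekeland}; see \citet{aubin} for a recent use. The relation between saddle points and the mini-max equality is that of \citet[Lemma~36.2]{rockafellar}. Tangent bounds for the ridge term are used by \citet{atamturk}, and the tangent through the origin is the linear piece of the known convex envelope of the penalty \citep[Proposition~2]{elvira}. What we add is the clipped point of tangency~\eqref{eq:clip}, which lets one identity certify the active, inactive and tied regimes.

\section{Conclusion}\label{sec:conclusion}

The duality theorem for problem~\eqref{eq:primal} follows from one completed square and the definition of a subgradient. The argument covers every finite convex loss and all ties at the threshold, and it shows that primal optimality is implied by the other two saddle point conditions. The theorem describes when the duality gap closes; whether it closes depends on the data, even in least squares regression.

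\begin{thebibliography}{99}

\bibitem[Atamt\"urk and G\'omez(2020)]{atamturk}
A.~Atamt\"urk and A.~G\'omez. Safe screening rules for $\ell_0$-regression. arXiv:2004.08773, 2020.

\bibitem[Aubin-Frankowski and de~Castro(2026)]{aubin}
P.-C.~Aubin-Frankowski and Y.~de~Castro. Fenchel-Young duality gaps: Certified early stopping for regularized inverse problems. arXiv:2609.17629, 2026.

\bibitem[Bertsimas et~al.(2016)]{bertsimas}
D.~Bertsimas, A.~King, and R.~Mazumder. Best subset selection via a modern optimization lens. \emph{Annals of Statistics}, 44:813--852, 2016.

\bibitem[Ekeland and Temam(1976)]{ekeland}
I.~Ekeland and R.~Temam. \emph{Convex Analysis and Variational Problems}. North-Holland, 1976.

\bibitem[Elvira et~al.(2025)]{elvira}
C.~Elvira, T.~Guyard, and C.~Herzet. A generic branch-and-bound algorithm for $\ell_0$-penalized problems with supplementary material. arXiv:2506.03974, 2025.

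\bibitem[Fenchel(1949)]{fenchel}
W.~Fenchel. On conjugate convex functions. \emph{Canadian Journal of Mathematics}, 1:73--77, 1949.

\bibitem[Guyard et~al.(2024)]{guyard}
T.~Guyard, C.~Herzet, C.~Elvira, and A.-N.~Arslan. A new branch-and-bound pruning framework for $\ell_0$-regularized problems. In \emph{ICML}, PMLR 235, 2024. arXiv:2406.03504.

\bibitem[Hazimeh and Mazumder(2020)]{hazimeh}
H.~Hazimeh and R.~Mazumder. Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms. \emph{Operations Research}, 68:1517--1537, 2020. Numbering as in arXiv:1803.01454.

\bibitem[Liu et~al.(2017)]{liu}
B.~Liu, X.-T.~Yuan, L.~Wang, Q.~Liu, and D.~N.~Metaxas. Dual iterative hard thresholding: From non-convex sparse minimization to non-smooth concave maximization. In \emph{ICML}, PMLR 70:2179--2187, 2017.

\bibitem[Natarajan(1995)]{natarajan}
B.~K.~Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM Journal on Computing}, 24:227--234, 1995.

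\bibitem[Pilanci et~al.(2015)]{pilanci}
M.~Pilanci, M.~J.~Wainwright, and L.~El~Ghaoui. Sparse learning via Boolean relaxations. \emph{Mathematical Programming}, 151:63--87, 2015.

\bibitem[Ren et~al.(2022)]{ren}
S.~Ren, G.~Fang, and P.~Li. Best subset selection with efficient primal-dual algorithm. arXiv:2207.02058, 2022.

\bibitem[Ren and Qian(2024)]{renqian}
S.~Ren and X.~Qian. Dynamic incremental optimization for best subset selection. arXiv:2402.02322, 2024.

\bibitem[Rockafellar(1970)]{rockafellar}
R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Yuan et~al.(2020)]{yuan}
X.-T.~Yuan, B.~Liu, L.~Wang, Q.~Liu, and D.~N.~Metaxas. Dual iterative hard thresholding. \emph{Journal of Machine Learning Research}, 21:1--50, 2020.

\end{thebibliography}

\appendix

\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:attain}}\label{sec:proofs}

\begin{lemma}\label{lem:square}
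For all $b,t\in\mathbb{R}$,
\[
G(b,t):=\lambda_0\mathbf{I}\{b\ne0\}+\lambda_1|b|+\lambda_2b^2-2\lambda_2tb-\Psi(t)\ \ge\ 0,
\]
with equality exactly when $b\in\mathfrak{B}(t)$.
\end{lemma}

\begin{proof}
Let $m=\max\{|t|,\eta_0\}$ and $s=m-\kappa$. Since $\lambda_2(\eta_0-\kappa)^2=\lambda_0$, both branches of $\Psi$ equal $\lambda_0-\lambda_2s^2$. Substituting this and $\lambda_1=2\lambda_2(m-s)$ gives
\[
G(0,t)=\lambda_2s^2-\lambda_0,\qquad
G(b,t)=\lambda_2(|b|-s)^2+2\lambda_2(m|b|-tb)\quad(b\ne0).
\]
The first expression is nonnegative because $s\ge\sqrt{\lambda_0/\lambda_2}$. It vanishes exactly when $m=\eta_0$, that is, when $|t|\le\eta_0$. Both terms of the second are nonnegative because $m\ge|t|$. They vanish together exactly when $|b|=s$ and $t=m\sign(b)$, that is, when $|t|\ge\eta_0$ and $b=\sign(t)(|t|-\kappa)$. By~\eqref{eq:BPsi}, these are the conditions for $0$ and for a nonzero $b$, respectively, to lie in $\mathfrak{B}(t)$.
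\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the definition of $l_i^*$,
\[
H_i(u,a):=l_i(u)+l_i^*(a)-au=\sup_v\{l_i(u)+a(v-u)-l_i(v)\}.
\]
Taking $v=u$ shows that $H_i\ge0$, and $H_i(u,a)=0$ is the definition of $a\in\partial l_i(u)$. Such an $a$ exists for every $u$ (take the right derivative), and it lies in $\mathcal{F}_i$ because $H_i(u,a)$ is finite.

Since $\alpha^\top X\beta=-2\lambda_2\,\eta(\alpha)^\top\beta$, the definitions~\eqref{eq:primal}, \eqref{eq:L} and~\eqref{eq:D} give
\[
P(\beta)-L(\beta,\alpha)=\sum_{i=1}^nH_i(\beta^\top x_i,\alpha_i),\qquad
L(\beta,\alpha)-D(\alpha)=\sum_{j=1}^pG(\beta_j,\eta_j(\alpha)).
\]
With Lemma~\ref{lem:square}, we obtain for all $(\beta,\alpha)\in\mathbb{R}^p\times\mathcal{F}^n$
\begin{align}\label{eq:chain}
D(\alpha)\le L(\beta,\alpha)\le P(\beta),
\end{align}
with equality on the left exactly when the pair satisfies (c), and on the right exactly when it satisfies~(b). Every $\alpha$ has a partner $\beta$ satisfying (c), and every $\beta$ has a partner $\alpha$ satisfying (b). Hence $D(\alpha)=\min_\beta L(\beta,\alpha)$ and $P(\beta)=\max_\alpha L(\beta,\alpha)$, and statement~3 holds.

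The saddle point condition~\eqref{eq:saddle} now reads $P(\bar\beta)\le L(\bar\beta,\bar\alpha)\le D(\bar\alpha)$, which is~\eqref{eq:chain} reversed. Therefore
\begin{align}\label{eq:equiv}
(\bar\beta,\bar\alpha)\text{ is a saddle point}
\iff P(\bar\beta)=D(\bar\alpha)
\iff \text{(b) and (c) hold}.
\end{align}
For such a pair, \eqref{eq:chain} gives $D(\alpha)\le P(\bar\beta)=D(\bar\alpha)\le P(\beta)$ for all $\alpha$ and $\beta$. So $\bar\beta$ minimizes $P$ and $\bar\alpha$ maximizes $D$, and adding these consequences to~\eqref{eq:equiv} yields statements~1 and~4. It also follows that $\max D=\min P$, which is~\eqref{eq:minimax}. Conversely, if~\eqref{eq:minimax} holds, a minimizer of $P$ and a maximizer of $D$ form a saddle point by~\eqref{eq:equiv}. This proves statement~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Fix $\alpha^0\in\mathcal{F}^n$. The function $P$ is lower semicontinuous, and $P(\beta)\ge L(\beta,\alpha^0)\to\infty$ as $\|\beta\|\to\infty$ because $\lambda_2>0$. So $P$ attains its minimum.

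Formula~\eqref{eq:D} extends $D$ to $\mathbb{R}^n$, with value $-\infty$ outside $\mathcal{F}^n$. The extension is upper semicontinuous, since $\Psi$ is continuous and each $l_i^*$ is a supremum of affine functions. Taking $v=\pm1$ in that supremum gives $l_i^*(a)\ge|a|-\max\{l_i(1),l_i(-1)\}$. As $\Psi\le0$, we get $D(\alpha)\le C-\|\alpha\|_1$ for a constant $C$. Thus $\{\alpha:D(\alpha)\ge D(\alpha^0)\}$ is a nonempty compact subset of $\mathcal{F}^n$, and $D$ attains its maximum there.
\end{proof}

\end{document}
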